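# A Sharp Threshold for the Emergence of a Leader in Scalar Linear-Quadratic Tracking Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field games (MFGs) rest on the premise that no individual can move a large population. We test this premise in the scalar, discounted, infinite-horizon game of Zaman, Zhang, Miehling and Başar, where $N$ identical agents observe one another and track the average state. We consider all sequences of stationary linear Nash equilibria, symmetric or not, whose individual costs stay bounded as $N\to\infty$. Along a subsequence, either the equilibria converge to one of two explicit mean-field equilibria, or some agent retains an influence on the population average that is bounded away from zero. The second alternative is impossible when the magnitude of the open-loop gain is below an explicit threshold. Above the threshold it does occur: for every large $N$, there are exact equilibria in which the population follows one of its members, whose private noise then acts as a common noise. This can happen even when the mean-field update operator is a contraction.

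## I. Introduction

Mean-field games [1], [2] replace a dynamic game among many agents by a control problem for one agent facing a given population trajectory. Zaman, Zhang, Miehling and Başar [3] carry out this reduction for a discrete-time linear-quadratic (LQ) game in which each agent tracks the average of the others. Under a contraction condition, they obtain a unique bounded mean-field equilibrium (MFE) and compute it forward in time. They then evaluate the resulting policy numerically in finite populations. An approximate Nash guarantee for an average-cost variant is given in [4].

Two features of the finite game in [3] suggest a question in the opposite direction. Each agent observes every individual state, so the population is free to single out one of its members. In addition, the dynamics may be unstable, as they are in the numerical example of [3]. *Can one of $N$ identical agents steer the others in equilibrium, and if so, exactly when?*

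On finite horizons, convergence of closed-loop equilibria is well understood. It is proved under monotonicity in [5], and Lacker [6] shows that the limits are in general weak, possibly random, MFEs. On infinite horizons, Cardaliaguet and Rainer [7] obtain other limits in an ergodic game, using symmetric punishment strategies with memory. Positive results for LQ games concern feedback on an agent's own state [8], [9], or the finite-horizon Nash system and its long-time limit under monotonicity-type conditions [10], [11]. A stationary feedback game can, however, have many equilibria, and these results do not account for all of them.

Several ingredients of our answer have precedents. Symmetric LQ games with one shared scalar state are known to have asymmetric equilibria [12]. Major–minor MFGs [13] contain an influential agent, whose role is built into the model. Goldbaum [14] obtains a leader among identical conformists in a link-formation game, and Jovanovic [15] shows that strategic interaction can turn private shocks into aggregate risk. To our knowledge, no earlier work determines when a major agent arises from a symmetric dynamic LQ game.

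**Contribution.** Let $a,b$ be the coefficients of the scalar dynamics, $c_z,c_u$ the cost weights, and $\gamma$ the discount factor. Define

$$\kappa:=\frac{\gamma b^2c_z}{c_u},\qquad a^*:=\frac{\sqrt\kappa+\sqrt{1+\kappa}}{\sqrt\gamma}.$$

Our results concern stationary linear Nash equilibria with uniformly bounded costs, for $a\neq0$ and nondegenerate noise. (**1**) If $|a|<a^*$, every sequence of such equilibria converges along a subsequence to one of two explicit MFEs. No symmetry or contraction is assumed. (**2**) If $|a|>a^*$, we construct exact equilibria with a leader for all large $N$, and compute the limiting influence and costs. (**3**) For all parameter values, a leader is the only obstruction to subsequential convergence. In particular, aggregate randomness cannot be sustained by many vanishing influences alone. We do not decide whether leaders exist at $|a|=a^*$.

**Outline.** Section II describes the finite game, and Section III identifies the two MFEs. Section IV develops properties of arbitrary linear equilibria and states the main results. Section V evaluates them on an example, and Section VI concludes. All proofs are in the Appendix.

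## II. Linear-Quadratic Tracking Game Model

We use the finite-population model of [3]. Agent $n\in[N]$, $N\ge2$, has scalar dynamics and cost

$$z^n_{t+1}=az^n_t+bu^n_t+w^n_t,$$

$$J^n=\sum_{t=0}^\infty\gamma^t\,\mathbb E\Big[c_z\Big(z^n_t-\frac1{N-1}\sum_{j\ne n}z^j_t\Big)^2+c_u(u^n_t)^2\Big].$$

Throughout, $a,b\neq0$, $c_z,c_u>0$ and $\gamma\in(0,1)$. The initial states are i.i.d. with mean $\nu_0$ and variance $\sigma_0^2$. The noises are i.i.d. $\mathcal N(0,\sigma_w^2)$ with $\sigma_w>0$, and are independent of the initial states. Each agent observes the history of $z_t=(z_t^1,\dots,z_t^N)^\top$.

**Definition 1.** A matrix $L\in\mathbb R^{N\times N}$ is a *linear equilibrium* if, under $u_t=Lz_t$ and from every deterministic initial state, each agent has finite cost and cannot lower it by any other control law, linear or not. A sequence of linear equilibria with $N\to\infty$ has *bounded costs* if $\sup_N\max_nJ^n<\infty$ under the initial distribution above.

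**Definition 2.** The *influence* of agent $n$ is $\theta_n:=\frac b{aN}\sum_jL_{jn}$.

The name is justified by the dynamics of the average $m_t:=\frac1N\sum_nz_t^n$,

$$m_{t+1}=a\Big(m_t+\sum_n\theta_nz^n_t\Big)+\frac1N\sum_nw^n_t.\tag{1}$$

It is convenient to absorb the discount factor. Let $\varsigma:=\operatorname{sgn}(a)\sqrt\gamma$, $x_t:=\varsigma^tz_t$, $v_t:=\varsigma^{t+1}bu_t$, and

$$A:=\sqrt\gamma\,|a|,\qquad \Delta:=A-\frac1A,\qquad q:=\frac{\kappa N^2}{(N-1)^2},\qquad\sigma^2:=\sigma_0^2+\frac{\gamma\sigma_w^2}{1-\gamma}.$$

With $\Pi:=I-\mathbf 1\mathbf 1^\top/N$, the game becomes

$$x_{t+1}=Ax_t+v_t+\varsigma^{t+1}w_t,\qquad J^n=\frac{c_u}{\gamma b^2}\sum_t\mathbb E\big[q(\Pi x_t)_n^2+(v^n_t)^2\big].$$

Note that $|a|-a^*$ has the same sign as $\Delta-2\sqrt\kappa$.

## III. Background: MFE Characterization

In the mean-field model, a generic agent tracks a deterministic trajectory $\bar x$, with normalized stage cost $\kappa(x_t-\bar x_t)^2+v_t^2$. An MFE consists of such a trajectory and an optimal control law of finite cost under which $\mathbb Ex_t=\bar x_t$. Unlike [3], we allow unbounded trajectories, since the finite game does not exclude them.

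Let $h\in(0,1)$ solve

$$A(h+1/h)=1+A^2+\kappa.\tag{2}$$

Then $h<\min(A,1/A)$. The scalar regulator with $\bar x=0$ has closed-loop gain $h$ and Riccati coefficient $A/h-1$.

**Lemma 1.** *Let $f=A$, or let $A>1$ and $f=1/A$. Then the following pair is an MFE:*

$$\bar x_t=f^t\nu_0,\qquad v_t=\mu^f_t(x_t):=(h-A)(x_t-\bar x_t)+(f-A)\bar x_t.$$

We call these the *free* MFE ($f=A$) and the *reflected* MFE ($f=1/A$). In the original variables their trajectories are $a^t\nu_0$ and $(\gamma a)^{-t}\nu_0$. The second is the classical pole reflection of minimum-energy control.

For $a>0$, put $h_p=h/\sqrt\gamma$. By (2), the contraction constant of [3] is

$$T_p=h_p+\frac{\kappa h_p}{a(1-\gamma h_p)}=1-\frac{h_p(1-a)(1-\gamma a)}{a(1-\gamma h_p)}.$$

Thus $T_p<1$ exactly when $a<1$ or $a>1/\gamma$. The bounded MFE of [3] is the free one in the first case and the reflected one in the second.

**Definition 3.** A sequence of linear equilibria *converges to the MFE with gain $f$* if, for every $t$,

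$$\mathbb E\Big(\frac1N\sum_nx^n_t-f^t\nu_0\Big)^2\to0,\qquad\frac1N\sum_n\mathbb E\big(v^n_t-\mu^f_t(x^n_t)\big)^2\to0.$$

## IV. Large-Population Limits of Linear Equilibria

### A. Properties of Linear Equilibria

A linear equilibrium solves $N$ coupled $N\times N$ Riccati equations, which we do not attempt to solve. Instead, we compute the trace of the inverse closed-loop matrix from its diagonal, and bound it from its eigenvalues. The comparison leaves very little room for agents to depart from mean-field behavior.

Fix a linear equilibrium. Write $v_t=-Kx_t$, where $K=-\varsigma bL$, and let $F:=AI-K$. Let $k_n$ and $\pi_n$ be the $n$th rows of $K$ and $\Pi$. The average control is $\ell x_t$, where

$$\ell:=-\frac1N\sum_nk_n=A(\theta_1,\dots,\theta_N),\qquad\ell_t:=\ell F^t.$$

The response to a unit impulse in the control of agent $n$ is described by

$$S_n(\lambda):=1-\sum_{t\ge0}(k_nF^t)_n\lambda^{t+1},\qquad Y_n(\lambda):=\sum_{t\ge0}(\pi_nF^t)_n\lambda^t,$$

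$$V_n(\lambda):=\frac1N+\sum_{t\ge0}(\ell_t)_n\lambda^{t+1}.$$

These record the agent's control, its deviation from the average, and the average control. The identity $\pi_nF=A\pi_n-k_n-\ell$ gives

$$S_n=(1-A\lambda)Y_n+V_n.\tag{3}$$

Finally, set

$$D_n:=(A-\lambda)S_n-q\lambda Y_n,\qquad G:=1+\frac1N\sum_n\frac{q\lambda Y_n}{D_n}.$$

For a row $\xi$ and a power series $g=\sum_tg_t\lambda^t$, we write $\xi g(F):=\sum_tg_t\xi F^t$. A matrix is *stable* if its eigenvalues lie in the open unit disc.

**Lemma 2.** *For every linear equilibrium, the following hold.*

1. *Either $F$ is stable, or $K\mathbf 1=0$ and the only eigenvalue of $F$ outside the open unit disc is the simple eigenvalue $A$. The functions $S_n,Y_n,V_n$ are analytic near the closed unit disc.*
2. *$k_nS_n(F)=q\pi_nFY_n(F)$ for every $n$.*
3. *On the unit circle, $|S_n|^2+q|Y_n|^2$ equals a constant $\rho_n$. The matrix $F$ is invertible, and $\sum_n\rho_n=A\operatorname{tr}F^{-1}$.*
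4. *The function $G\prod_nD_n$ is analytic in the unit disc. It vanishes at each eigenvalue of $F$ there, to at least its algebraic multiplicity.*

The first identity in part 3 is Kalman's return-difference equality [16], applied to one agent's best response.

Let $h_N\in(0,1)$ solve (2) with $q$ in place of $\kappa$, so that $h_N<h$ and $h_N\to h$. We compare each agent with the responses of an isolated regulator,

$$S^\circ:=\frac{1-A\lambda}{1-h_N\lambda},\qquad Y^\circ:=\frac1{1-h_N\lambda},$$

for which $D^\circ:=(A-\lambda)S^\circ-q\lambda Y^\circ=A(1-\lambda/h_N)$. With $\|\cdot\|$ denoting the $\ell^2$ norm of the Taylor coefficients, define

$$d_n:=\frac{\|S_n-S^\circ\|^2+q\|Y_n-Y^\circ\|^2}{2A},\qquad\beta_n:=\Big(\frac1{h_N}-\frac1A\Big)V_n(h_N),\qquad U_n:=\frac{\rho_n}A+\beta_n.$$

For $\tau>1$ and $g$ meromorphic in the disc with $g(0)\ne0,\infty$, let

$$Z_\tau(g):=\sum_{\mu}\operatorname{ord}_\mu(g)\,\big(1/|\mu|-\tau\big)_+,$$

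where zeros count positively and poles negatively.

**Lemma 3.** *Let $\tau>1$ and $X_n:=U_n-\tau-Z_\tau(D_n)$. Then*

$$U_n=2d_n+\frac1{h_N}-\beta_n,\qquad X_n\ge\min(d_n,\,U_n-\tau),\tag{4}$$

$$\sum_nX_n\le\sum_n\beta_n+Z_\tau(G).\tag{5}$$

*If $\tau=A>1$ and $K\mathbf 1=0$, then also*

$$\sum_nX_n\le\frac1{h_N}-A+Z_A(G).\tag{6}$$

The next lemma controls the factor $G$, which couples the agents.

**Lemma 4.** *Fix $\tau>1$ and a sequence of linear equilibria with bounded costs.*

1. *$Z_\tau(G)\le C\log N$, with $C$ independent of $N$.*
2. *If $\tau=A>1$ and $\sum_nd_n=O(\log N)$, then $\limsup Z_A(G)\le A-1/h$.*

In the situation of part 2, the right side of (6) is asymptotically nonpositive. By (4), either the total discrepancy $\sum_n d_n$ vanishes or some agent has $U_n\le A$ in the limit. The threshold comes from asking when such an agent can exist.

**Lemma 5.** *Let $A>1$ and $l\in\mathbb R$. Let $Y$ be analytic in the unit disc with $Y(0)=1$, and put $S=(1-A\lambda)Y+l\lambda/(1-\lambda/A)$. If $|S|^2+\kappa|Y|^2\le A(A-l)$ throughout the disc, then $l(\Delta-l)\ge\kappa$.*

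### B. The Threshold for Leadership

For $|a|\ge a^*$, define

$$\theta_\pm:=\frac{\Delta\pm\sqrt{\Delta^2-4\kappa}}{2A}\in(0,1).$$

**Theorem 1.** *Every sequence of linear equilibria with bounded costs has a subsequence along which one of the following holds.*

1. *(Mean-field limit.) The equilibria converge to the free or the reflected MFE, and $\sum_n\theta_n^2\to0$.*
2. *(Leader.) We have $|a|\ge a^*$ and $L\mathbf 1=0$, and there are agents $n_N$ whose influences converge to some $\theta\in[\theta_-,\theta_+]$. Moreover, $\liminf\operatorname{Var}(m_t)\ge a^2\theta^2\sigma_w^2>0$ for every $t\ge2$.*

*If $A\le1$, the whole sequence converges to the free MFE. If $A>1$ and $L\mathbf 1\ne0$ for all $N$, the whole sequence converges to the reflected MFE.*

The next result shows that both MFEs are attained and that, above the threshold, both endpoints of $[\theta_-,\theta_+]$ are attained. Put $\Gamma:=c_u\sigma^2/(\gamma b^2)$, so that the cost of the free MFE is $J_0=\Gamma(A/h-1)$.

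**Theorem 2.**

1. *For all large $N$, there are symmetric linear equilibria with bounded costs that converge to the free MFE. If $A>1$, the same holds for the reflected MFE.*
2. *Let $|a|>a^*$ and $\theta\in\{\theta_-,\theta_+\}$. For all large $N$, there are linear equilibria with bounded costs such that $\theta_1\to\theta$ and, for every $t$,*
$$m_{t+1}-a\big[(1-\theta)m_t+\theta z^1_t\big]\to0\quad\text{in }L^2.\tag{7}$$
*Agents $2,\dots,N$ have equal costs, and*
$$J^1\to\Gamma\big(A^2(1-\theta)-1\big)<J_0,\qquad J^2\to J_0+\Gamma\frac{A^4\theta^2}{A^2-1}>J_0.$$

Consequently, for $|a|<a^*$ the population average becomes deterministic along every sequence of linear equilibria with bounded costs, and for $|a|>a^*$ this statement is false. Compared with the free MFE, leadership benefits the leader and imposes a nonvanishing loss on every follower.

The construction explains the value of the threshold. The followers are willing to exert an average control only if it decays like $A^{-t}$. The gap between leader and crowd must therefore have closed-loop gain $1/A$, which requires a total feedback gain of $\Delta$. If the crowd supplies $l$ and the leader supplies $k$, the leader's optimality condition reduces to $kl=\kappa$. The equations $k+l=\Delta$ and $kl=\kappa$ have positive solutions exactly when $\Delta\ge2\sqrt\kappa$. Theorem 1 shows that no more elaborate linear arrangement with bounded costs lowers the threshold.

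For $a>\max(a^*,1/\gamma)$, leaders coexist with the contraction condition of [3]. This does not conflict with the uniqueness result there, which concerns bounded deterministic trajectories. With a leader, the average is random and has expectation $a^t\nu_0$.

## V. Numerical Results

We evaluate the formulas for the coefficients $b=0.7752$, $c_z=0.0392$ and $c_u=1.6864$ of [3]. No discount factor is stated there, and we take $\gamma=0.9$. Then $\kappa\approx0.01257$ and $a^*\approx1.179$.

The gain $a=1.1315$ used in [3] is about $4\%$ below the threshold, so no leader can emerge among linear equilibria with bounded costs. The table gives the limits in Theorem 2 for two slightly larger gains. The contraction condition holds for all three gains.

| $a$ | influence $\theta$ | leader's cost $/J_0$ | follower's cost $/J_0$ |
|---|---|---|---|
| 1.2 | $\theta_-=0.056$ | 0.65 | 1.05 |
| 1.2 | $\theta_+=0.172$ | 0.21 | 1.49 |
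| 1.3 | $\theta_-=0.026$ | 0.87 | 1.01 |
| 1.3 | $\theta_+=0.316$ | 0.07 | 1.80 |

The onset is discontinuous: as $|a|\downarrow a^*$, both influences tend to about $0.10$.

## VI. Concluding Remarks and Future Directions

For stationary linear equilibria with bounded costs, we have determined when individuals are necessarily negligible in the scalar tracking game, except at the single value $|a|=a^*$. Below the threshold, negligibility follows from equilibrium alone. Above it, a symmetric game can produce a major agent and a common noise, although neither appears in the model.

Theorem 1 finds one influential agent but does not describe all limits in that case, and equilibria with several leaders remain to be classified. It would also be useful to know whether the cost bound can be dropped, and what replaces $a^*$ for vector states or nonlinear equilibrium policies.

## Appendix

Below, $C$ denotes constants that may depend on the model, on $\tau$ and on the cost bound, but not on $N$, $n$ or $t$. For a row $\xi$, let $\|\xi\|_*^2:=\sigma^2|\xi|^2+\nu_0^2(\xi\mathbf 1)^2$. Expanding $x_t$ in the initial state and the noises gives

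$$J^n=\frac{c_u}{\gamma b^2}\sum_t\big(q\|\pi_nF^t\|_*^2+\|k_nF^t\|_*^2\big),\qquad\mathbb E(\xi x_t)^2\le\sum_{j\le t}\|\xi F^j\|_*^2.\tag{8}$$

### Proof of Lemma 1

Let $\bar v_t=(f-A)\bar x_t$ and $\tilde x_t=x_t-\bar x_t$. The sequence $\bar v$ is square summable and satisfies $\bar v_t=A\bar v_{t+1}$. The error $\tilde x$ has the same dynamics as $x$, with control $v-\bar v$. For any control of finite cost,

$$\sum_t\bar v_t\,\mathbb E(v_t-\bar v_t)=\sum_t\bar v_t\,(\mathbb E\tilde x_{t+1}-A\,\mathbb E\tilde x_t)=0,$$

because the sum telescopes, $\mathbb E\tilde x_0=0$ and $\mathbb E\tilde x_t\to0$. The normalized cost is therefore $\sum_t\mathbb E[\kappa\tilde x_t^2+(v_t-\bar v_t)^2]+\sum_t\bar v_t^2$. It is minimized by the regulator $v_t-\bar v_t=(h-A)\tilde x_t$, which keeps $\mathbb E\tilde x_t=0$. ∎

### Proof of Lemma 2

1) Finite costs imply $\Pi F^tx\to0$ and $KF^tx\to0$ for every $x$. Let $\mathcal X_u$ be the spectral subspace of $F$ for eigenvalues of modulus at least one, and $\mathcal X_s$ the complementary spectral subspace. For $x\in\mathcal X_u$, both sequences are exponential polynomials with bases of modulus at least one, so they vanish identically. Hence $\mathcal X_u\subseteq\operatorname{span}(\mathbf 1)\cap\ker K$. This proves the alternative. It also shows that $\Pi F^t$ and $KF^t$ decay geometrically, which gives analyticity.

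2) Let $P_n=\sum_t(F^t)^\top(q\pi_n^\top\pi_n+k_n^\top k_n)F^t$, and let $e_n$ be the $n$th unit vector. Suppose agent $n$ adds $\delta$ to its control at time $0$ and then returns to its policy. Its normalized cost from $x$ is

$$(\delta-k_nx)^2+(Fx+\delta e_n)^\top P_n(Fx+\delta e_n)$$

plus terms independent of $\delta$. Optimality of $\delta=0$ for every $x$ gives

$$k_n=e_n^\top P_nF.\tag{9}$$

Inserting the series for $P_n$ yields the claim.

3) Write $S_n=\sum_ts_t\lambda^t$ and $Y_n=\sum_ty_t\lambda^t$. For $j\ge1$, multiplying part 2 on the right by $F^{j-1}e_n$ gives $\sum_t(s_ts_{t+j}+qy_ty_{t+j})=0$. Thus every nonconstant Fourier coefficient of $|S_n|^2+q|Y_n|^2$ vanishes. The constant one is $\rho_n=1+(P_n)_{nn}$.

Since $k_n=e_n^\top(AI-F)$, (9) reads $e_n^\top(I+P_n)F=Ae_n^\top$. Stacking these rows shows that $F$ is invertible and that $A(F^{-1})_{nn}=\rho_n$.

4) Let $M(\lambda)=\sum_jM_j\lambda^j$ be the matrix whose $n$th row is

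$$(A-\lambda)S_ne_n^\top-q\lambda Y_n\pi_n=D_ne_n^\top+\frac{q\lambda}NY_n\mathbf 1^\top.$$

It is diagonal plus rank one, so $\det M=G\prod_nD_n$. By part 2, $\sum_jM_jF^jx=0$ for $x\in\mathcal X_s$. For such $x$,

$$M(\lambda)x=\sum_jM_j(\lambda^jI-F^j)x=\widetilde M(\lambda)(\lambda I-F)x,$$

where $\widetilde M(\lambda)=\sum_jM_j\sum_{i<j}\lambda^iF^{j-1-i}|_{\mathcal X_s}$ is analytic in the disc. Computing the determinant in a basis that extends a basis of $\mathcal X_s$ shows that $\det(\lambda I-F|_{\mathcal X_s})$ divides $\det M$. ∎

### Proof of Lemma 3

By (3) and the definition of $h_N$,

$$D_n=A(1-h_N\lambda)(1-\lambda/h_N)Y_n+(A-\lambda)V_n.$$

Hence $D_n(h_N)=Ah_N\beta_n$. Also $D_n(0)=A$. On the unit circle,

$$|A-\lambda|^2+q=|1-A\lambda|^2+q=\frac A{h_N}|1-h_N\lambda|^2,\tag{10}$$

so $|S^\circ|^2+q|Y^\circ|^2=A/h_N$. On the same circle,

$$S_n\overline{S^\circ}+qY_n\overline{Y^\circ}=-\frac{D_n(\lambda)}{\lambda-h_N}.$$

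By residues, the mean of the right side is $(D_n(0)-D_n(h_N))/h_N=A/h_N-A\beta_n$. Expanding the squares in $d_n$ now gives $d_n=\rho_n/(2A)-1/(2h_N)+\beta_n$. This proves the identity in (4), and also

$$U_n=d_n+\frac12\Big(\frac{\rho_n}A+\frac1{h_N}\Big)\ge d_n+\sqrt{\frac{\rho_n}{Ah_N}}.\tag{11}$$

Let $\mu_1,\dots,\mu_k$ be the zeros of $D_n$ in $|\lambda|<1/\tau$, with multiplicity. If $k=0$, then $X_n=U_n-\tau$. Suppose $k\ge1$. By Cauchy–Schwarz and (10), $|D_n|\le\sqrt{\rho_nA/h_N}\,|1-h_N\lambda|$ on the circle. Jensen's formula then gives $\prod_j|\mu_j|^{-1}\le\sqrt{\rho_n/(Ah_N)}$. Therefore

$$\tau+Z_\tau(D_n)=\tau\Big(1+\sum_j\Big(\frac1{\tau|\mu_j|}-1\Big)\Big)\le\tau\prod_j\frac1{\tau|\mu_j|}\le\sqrt{\frac{\rho_n}{Ah_N}},$$

and (11) yields $X_n\ge d_n$. This proves (4).

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $F$. Using $1/|\lambda_j|\le\tau+(1/|\lambda_j|-\tau)_+$ and Lemma 2,

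$$\sum_n\frac{\rho_n}A=\operatorname{tr}F^{-1}\le\sum_j\frac1{|\lambda_j|}\le N\tau+\sum_nZ_\tau(D_n)+Z_\tau(G).$$

This is (5).

If $K\mathbf 1=0$ and $\tau=A>1$, the eigenvalue $A$ contributes $1/A$ instead of $\tau$, which improves the bound by $A-1/A$. Moreover $\ell_t\mathbf 1=0$, so $\sum_nV_n=1$ and $\sum_n\beta_n=1/h_N-1/A$. This gives (6). ∎

### Proof of Lemma 4

By (8), $\rho_n\le C$. Lemma 2 and the maximum principle give $|S_n|,|Y_n|,|D_n|\le C$ on the disc. Put $R_0=1/\tau$. Since $D_n(0)=A$, the Schwarz lemma provides $R_1\in(0,\min(R_0,h))$, independent of $N$, such that $|D_n|\ge A/2$ and $|G-1|\le1/2$ on $|\lambda|\le R_1$.

Let $\omega$ be the finite rotation-invariant measure whose radial part is $\tau\delta_{R_0}+R^{-2}\mathbb 1_{[R_1,R_0]}\,dR$. For $s\ge R_1$, integration by parts gives

$$(1/s-\tau)_+=\tau\log^+\frac{R_0}s+\int_{R_1}^{R_0}\log^+\frac Rs\,\frac{dR}{R^2}.$$

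Hence, by Jensen's formula,

$$Z_\tau(g)=\int\log|g|\,d\omega\tag{12}$$

whenever $g(0)=1$ and $g$ has no zeros or poles in $|\lambda|\le R_1$. In particular, this applies to $G$.

Fix $R_2\in(R_0,1)$. By Jensen's formula, $D_n$ has at most $k_0$ zeros $\mu_j$ in $|\lambda|<R_2$, for some $k_0\ge1$ independent of $n$ and $N$. Divide $D_n$ by the Blaschke product of these zeros for that disc. The quotient has no zeros there, is bounded by $C$, and has modulus at least $A$ at the origin. Harnack's inequality bounds its modulus below on $|\lambda|\le R_0$. Thus

$$|D_n(\lambda)|\ge C^{-1}\prod_j|\lambda-\mu_j|,\qquad|\lambda|\le R_0.\tag{13}$$

Let $\alpha=1/(2k_0)$ and $g_n=q\lambda Y_n/D_n$. The mean of $|\lambda-\mu|^{-1/2}$ over a circle of radius at least $R_1$ is bounded uniformly in $\mu$. So (13) and Hölder's inequality give

$$\int|g_n|^\alpha\,d\omega\le C.\tag{14}$$

1) Since $s\mapsto s^\alpha$ is subadditive, (14) gives $\int|G|^\alpha d\omega\le CN$. The claim follows from (12) and the concavity of the logarithm.

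2) Call agent $n$ *typical* if $d_n\le1/\log N$. Only $O(\log^2N)$ agents are not typical. By (14), their total contribution $G'$ to $G$ satisfies

$$\int|G'|^\alpha d\omega\le CN^{-\alpha}\log^2N\to0.$$

Uniformly over typical agents, $Y_n\to1/(1-h\lambda)$ and $D_n\to A(1-\lambda/h)$ on compact subsets of the disc. By Rouché's theorem, for large $N$ each typical $D_n$ has exactly one zero in $|\lambda|<R_2$. This zero is real, because $D_n$ has real coefficients. Hence (13) gives $|G-G'|\le C/|\operatorname{Im}\lambda|$ on $|\lambda|\le R_0$. Off the real axis, $G-G'$ converges pointwise to

$$G_\infty=\frac{(1-\lambda/A)(1-A\lambda)}{(1-h\lambda)(1-\lambda/h)}.$$

Since $|\operatorname{Im}\lambda|^{-\alpha}$ is $\omega$-integrable, dominated convergence gives $\int|G-G_\infty|^\alpha d\omega\to0$. For every $\epsilon>0$,

$$\alpha\log|G|\le\log(|G_\infty|^\alpha+\epsilon)+|G-G_\infty|^\alpha/\epsilon.$$

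Integrate, let $N\to\infty$, and then let $\epsilon\downarrow0$. By (12), $\limsup Z_A(G)\le Z_A(G_\infty)$. The only zero or pole of $G_\infty$ in $|\lambda|<1/A$ is the simple pole $h$, so $Z_A(G_\infty)=A-1/h$. ∎

### Proof of Lemma 5

Let $p=A-l$. The hypothesis shows that $p>0$ and that $Y$ is bounded. Write $(1-\lambda/A)Y=1+\lambda\phi$, with $\phi$ bounded and analytic. Then

$$(1-\lambda/A)S=1-p\lambda+\lambda(1-A\lambda)\phi.$$

Pass to boundary values and multiply the hypothesis by $|1-\lambda/A|^2$. Dropping the nonnegative terms that are quadratic in $\phi$ gives, almost everywhere on the circle,

$$|1-p\lambda|^2+\kappa+2\operatorname{Re}(Q\phi)\le Ap\,|1-\lambda/A|^2,$$

where $Q(\lambda)=(\lambda-p)(1-A\lambda)+\kappa\lambda$. On the circle,

$$Ap\,|1-\lambda/A|^2-|1-p\lambda|^2=(A-p)(p-1/A)=l(\Delta-l).$$

Hence $2\operatorname{Re}(Q\phi)\le l(\Delta-l)-\kappa$ almost everywhere on the circle, and by the Poisson formula everywhere in the disc. Since $Q(0)=-p<0<\kappa/A=Q(1/A)$, the polynomial $Q$ has a root in the disc. Evaluating at that root proves the lemma. ∎

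### Proof of Theorem 1

Fix $\tau\in(1,1/h)$, taking $\tau=A$ if $A>1$.

*Step 1: Most agents respond like isolated regulators.* By (8) and convexity, $\sum_t\|\ell_t\|_*^2\le C$. Hence $\sum_n\|V_n\|^2\le C$ and $\sum_n\beta_n^2\le C$.

By (4), $X_n\ge d_n$ unless $\beta_n>1/h-\tau$. There are at most $C$ exceptional agents, and each satisfies $X_n\ge d_n-\beta_n$. Therefore

$$\sum_nd_n\le\sum_nX_n+C.\tag{15}$$

Combining this with (5), Lemma 4 and $|\sum_n\beta_n|\le C\sqrt N$, we obtain

$$\sum_nd_n\le C\sqrt N.\tag{16}$$

*Step 2: Approximate mean-field equations.* Let

$$\xi_{n,t}:=\big[k_nS^\circ(F)-q\pi_nFY^\circ(F)\big]F^t.$$

Subtract the identity in part 2 of Lemma 2, and apply Cauchy–Schwarz and (8). This gives $\|\xi_{n,t}\|_*\le C\sqrt{d_n}$. Next,

$$\xi_{n,t}-h_N\xi_{n,t+1}=\big[k_n(I-AF)-q\pi_nF\big]F^t.$$

Averaging over $n$, with $\sum_n\pi_n=0$ and (16), yields

$$\|\ell_t-A\ell_{t+1}\|_*\le CN^{-1/4}\quad\text{for all }t.\tag{17}$$

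Substituting $k_n=\pi_n(AI-F)-\ell$ in the definition of $\xi_{n,t}$ gives

$$\xi_{n,t}=\pi_nD^\circ(F)F^t-\sum_{j\ge0}h_N^j(\ell_{t+j}-A\ell_{t+j+1}).$$

Consequently,

$$\|\pi_n(F-h_NI)F^t\|_*\le C\big(\sqrt{d_n}+N^{-1/4}\big).\tag{18}$$

*Step 3: A criterion for convergence.* Let $\mathbf m=\mathbf 1^\top/N$, so that $\mathbf mF=A\mathbf m+\ell$. We claim that alternative 1 holds, with gain $f$, as soon as

$$\|\ell_t-(f-A)f^t\mathbf m\|_*\to0\quad\text{for every }t.\tag{19}$$

Indeed, induction then gives $\|\mathbf mF^t-f^t\mathbf m\|_*\to0$. Since $|\mathbf m|^2=1/N$, the variance of $\mathbf mx_t$ tends to zero, and its mean tends to $f^t\nu_0$. The averaged state equation then gives $\ell x_t\to(f-A)f^t\nu_0$ in $L^2$. Now

$$v^n_t=(h_N-A)(x^n_t-\mathbf mx_t)+\ell x_t+\pi_n(F-h_NI)x_t.$$

By (8), (16) and (18), the second moment of the last term tends to zero on average over $n$. Also $h_N\to h$, and $x_t^n-\mathbf mx_t$ is bounded in $L^2$. This gives the convergence in Definition 3. Finally, (19) at $t=0$ gives $A^2\sum_n\theta_n^2=|\ell|^2\to0$.

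*Step 4: The case $A\le1$.* Given $t$ and $T$, some $j<T$ satisfies $\|\ell_{t+j}\|_*^2\le C/T$. By (17),

$$\|\ell_t\|_*\le CT^{-1/2}+CTN^{-1/4}.$$

Letting $N\to\infty$ and then $T\to\infty$ proves (19) with $f=A$.

In the remaining cases $A>1$, and iterating (17) gives

$$\|\ell_t-A^{-t}\ell\|_*\le CN^{-1/4}\quad\text{for all }t.\tag{20}$$

After passing to a subsequence, either $K\mathbf 1\neq0$ for all $N$ or $K\mathbf 1=0$ for all $N$.

*Step 5: The case $A>1$, $K\mathbf 1\ne0$.* By Lemma 2, $F$ is stable. Telescoping $\mathbf mF^{t+1}=A\mathbf mF^t+\ell_t$ gives $\mathbf m=-\sum_tA^{-t-1}\ell_t$. Since $\sum_tA^{-2t-1}=1/\Delta$, (20) implies $\|\ell+\Delta\mathbf m\|_*\to0$. Together with (20), this proves (19) with $f=1/A$.

*Step 6: The case $A>1$, $K\mathbf 1=0$.* By (6), (15) and part 1 of Lemma 4, $\sum_nd_n=O(\log N)$. Part 2 of Lemma 4 now applies, so (4) and (6) give

$$\limsup_{N\to\infty}\sum_n\min(d_n,\,U_n-A)\le0.\tag{21}$$

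The numbers $U_n$ are uniformly bounded. Pass to a subsequence along which $\min_nU_n$ has a limit $U$.

Suppose $U>A$. Then (21) forces $\sum_nd_n\to0$. By (3),

$$V_n=(S_n-S^\circ)-(1-A\lambda)(Y_n-Y^\circ),$$

so $\sum_t|\ell_t|^2\le\sum_n\|V_n\|^2\to0$. As $\ell_t\mathbf 1=0$, (19) holds with $f=A$.

Suppose $U\le A$, and let $n=n_N$ minimize $U_n$. By boundedness and Montel's theorem, we may assume that $\rho_n\to\rho$, $A\theta_n\to l$, and $(S_n,Y_n)\to(S,Y)$ locally uniformly. Then $Y(0)=1$. By Lemma 2 and subharmonicity, $|S|^2+\kappa|Y|^2\le\rho$ in the disc.

By (20), $V_n\to l\lambda/(1-\lambda/A)$ locally uniformly. Thus $S$ has the form required in Lemma 5, and $\beta_n\to l$. The inequality $U\le A$ becomes $\rho\le A(A-l)$. Lemma 5 gives $l(\Delta-l)\ge\kappa$, so $\Delta\ge2\sqrt\kappa$ and $\theta:=l/A\in[\theta_-,\theta_+]$.

Finally, (1) shows that the noise $w^n_{t-2}$ enters $m_t$ with coefficient $a(1/N+\theta_n)$. Independence gives the variance bound, so alternative 2 holds. The last two assertions of the theorem are Steps 4 and 5. ∎

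### Proof of Theorem 2

*Verification.* Fix an agent and the policies of the others. Suppose that a linear function $\chi$ of the state has the following properties. The agent's prescribed control is $W\chi$, its normalized stage cost is $\kappa(H\chi)^2+v^2$, and

$$\chi_{t+1}=\Phi\chi_t+B(v_t-W\chi_t)+\text{noise},$$

with $\Phi$ stable. Let $P$ solve $P=\Phi^\top P\Phi+\kappa H^\top H+W^\top W$. We claim that the prescribed control is a best response if $(H,\Phi-BW)$ is detectable and

$$W+B^\top P\Phi=0.\tag{22}$$

Indeed, the normalized noise has summable variances, so detectability gives $\sum_t\mathbb E|\chi_t|^2<\infty$ under any control of finite cost. Completing the square then shows that this cost exceeds the prescribed one by $(1+B^\top PB)\sum_t\mathbb E(v_t-W\chi_t)^2$.

*Part 2.* Let $\epsilon=1/(N-1)$, and let $\hat x$ be the average state of agents $2,\dots,N$. Put $\zeta=x^1-\hat x$ and $\xi^n=x^n-\hat x$. Consider the policies

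$$v^1=-k\zeta,\qquad v^n=-g\xi^n+l\zeta\quad(n\ge2),$$

and write $\eta=A-g$ and $f=A-k-l$.

For the leader, take $\chi=\zeta$, $\Phi=f$, $B=H=1$ and $W=-k$. For a follower, take $\chi=(\xi^n,\zeta)^\top$ and

$$\Phi=\operatorname{diag}(\eta,f),\quad B=(1-\epsilon,\,-\epsilon)^\top,\quad H=(1+\epsilon,\,-\epsilon),\quad W=(-g,\,l).$$

Condition (22) gives three equations in $(\eta,f,k)$. They are smooth in these unknowns and in $\epsilon$ when $|\eta|,|f|<1$. At $\epsilon=0$, the follower's matrix $P$ has entries

$$P_{11}=\frac{\kappa+g^2}{1-\eta^2},\qquad P_{12}=\frac{-gl}{1-\eta f},\qquad P_{22}=\frac{l^2}{1-f^2},$$

and the three equations become

$$\frac{\kappa\eta-(A-\eta)(1-A\eta)}{1-\eta^2}=0,\qquad\frac{l(1-Af)}{1-\eta f}=0,\qquad\frac{f(\kappa+k^2)}{1-f^2}-k=0.\tag{23}$$

For $f=1/A$, the last equation is $k(\Delta-k)=\kappa$. Hence (23) is solved by $\eta=h$, $f=1/A$ and $k=\Delta-A\theta$, for which $l=A\theta$.

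The Jacobian at this solution is triangular. Its diagonal entries are nonzero because $h$ is a simple root of the first equation, $l\ne0$, and $\Delta^2>4\kappa$. The implicit function theorem provides solutions for all small $\epsilon$, converging to this one.

The leader's detectability condition is immediate. For a follower at $\epsilon=0$,

$$H=(1,0),\qquad\Phi-BW=\begin{pmatrix}A&-l\\0&1/A\end{pmatrix}.$$

This pair is detectable, and detectability persists under small perturbations. The policies therefore form a linear equilibrium for all large $N$.

The average control is $N^{-1}((N-1)l-k)\zeta$, which gives $\theta_1\to\theta$. Since $x^1-\mathbf mx=(1-1/N)\zeta$ and $\zeta_t$ is bounded in $L^2$, it also gives (7).

The initial reduced states have mean zero. Their covariances tend to $\sigma_0^2I$, and the covariances of the reduced noises, before scaling by $\varsigma^{t+1}$, tend to $\sigma_w^2I$. Each cost therefore tends to $\Gamma\operatorname{tr}P$, evaluated at $\epsilon=0$. For the leader, $P=k/f=A^2(1-\theta)-1$. For a follower, $P_{11}=A/h-1$ and $P_{22}=A^4\theta^2/(A^2-1)$. The comparisons with $J_0$ follow from $h<1/A$ and $\theta>0$.

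*Part 1.* Now let $\epsilon=1/N$, $\xi^n=x^n-\mathbf mx$ and $\zeta=-\mathbf mx$. Every agent uses $v^n=-g\xi^n+l\zeta$. The matrices $\Phi,B,W$ have the same form as for a follower above, with $f=A-l$, while $H=(1/(1-\epsilon),0)$. At $\epsilon=0$, (22) reduces to the first two equations of (23).

If $A>1$, the same argument gives equilibria with $\eta\to h$ and $l\to\Delta$. For any $A>0$, we may instead set $l=0$, drop $\zeta$ from the reduced state, and use only the first equation. In both cases the costs converge, and $\ell_t=-l(A-l)^t\mathbf m$. Thus (19) holds, with gain $1/A$ in the first case and gain $A$ in the second. ∎
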